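# Optimal Error Exponents for Model-free Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Lv and Wang (2016) showed that the informative variables of a smooth regression function can be recovered without a working model, in fixed dimension and with error probability $O(n^{-1/4})$. This article determines how small the error probabilities in this problem can be. For any prescribed $r_n=o(n)$, we construct a selector that errs with probability at most $e^{-r_n}$ among $e^{o(n)}$ candidate variables. It needs regularity of either the regression function or the design, and it tolerates infinite variance. The same selector misses the $l$-th variable with probability $\exp\{-nI_l+o(n)\}$, where $I_l$ is given by an explicit formula. No consistent model-free selector has a larger exponent, and none makes false inclusions exponentially rare. For bounded responses, we also find the whole optimal trade-off between the two error exponents, with no smoothness assumption.

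**Keywords:** empirical likelihood, error exponent, high-dimensional data, large deviations, selection consistency, variable selection

## 1. Introduction

A variable selection method can fail by dropping a variable that matters or by keeping one that does not. Selection consistency says that both events become unlikely. It does not say how unlikely they can be made, or how much is lost by declining to assume a model.

Most of the theory concerns linear models (Tibshirani, 1996; Fan and Li, 2001) or additive models and their extensions (Lin and Zhang, 2006; Huang et al., 2010). Gradient learning (Mukherjee and Zhou, 2006; Ye and Xie, 2012) avoids such structure. In that framework, Theorem 3 of Yang et al. (2016) gives selection consistency in fixed dimension, for a regression function with bounded Hessian, a Hölder design density and finite noise variance. The error probability reported there is $O(n^{-1/4})$.

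Other results allow the dimension $p$ to grow. He et al. (2021) threshold the gradients of a kernel ridge estimate under a source condition. Their bound at confidence $1-\delta$ is informative at best when $\log(p/\delta)=O(n^{1/6})$. Comminges and Dalalyan (2012) find tight conditions on dimension and sparsity for Sobolev classes, in white noise and under a known design. Azadkia and Chatterjee (2021) obtain a sufficient set of variables with probability $1-L_1p^{L_2}e^{-L_3n}$, with unspecified constants and no control of false inclusions. Chatterjee et al. (2026) study nearest neighbor screening for the conditional mean. None of these results, to our knowledge, identifies the optimal error exponent.

We identify it here, for an unknown design and an unknown noise distribution. One selector, which compares regressograms, has total error probability at most $e^{-r_n}$ for any prescribed $r_n=o(n)$, and misses each informative variable at the best exponential rate that consistency permits. The optimality holds at each individual distribution, and the exponent is unaffected by searching through $e^{o(n)}$ variables. For jointly Gaussian data it equals the best exponent available to a method that knows the data to be Gaussian.

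False inclusions can be made exponentially rare only by giving up consistency at weak signals. For bounded responses we determine the exact cost. A second selector attains any prescribed exponent $\alpha>0$ for false inclusions, together with the largest exponent for omissions that is compatible with $\alpha$.

Several of the ideas used are due to others. The optimality criteria are those of Stein's lemma (Dembo and Zeitouni, 1998) and Hoeffding (1965). They have been studied for finitely many moment restrictions (Kitamura, 2001; Canay and Otsu, 2012), for kernel tests (Zhu et al., 2021), and for conditional independence on finite alphabets (Tomamichel and Hayashi, 2018). Partition statistics of $L_1$ type appear in Györfi and Walk (2012). Boeken et al. (2026) show that regularity of just one of two conditional distributions suffices to test conditional independence consistently. The difficulty specific to our problem is that the hypothesis "variable $l$ is not informative" involves an unknown function of all the other variables. It is neither convex nor weakly closed, so Sanov's theorem does not directly give the exponent.

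Section 2 defines the selectors, Section 3 states the results, and Section 4 evaluates the exponents in examples. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Model-free variable selection

### 2.1 Preambles

Let $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,y)\sim P$, where $\mathbf x=(x^{(1)},x^{(2)},\ldots)\in[0,1]^p$, $1\le p\le\infty$, and $E|y|<\infty$. Unbounded covariates are first transformed by $x\mapsto 1/2+\pi^{-1}\arctan x$. We observe the first $p_n$ coordinates, where $p_n=p$ if $p$ is finite and $p_n\to\infty$ otherwise. Our selectors use the order of the columns only to break ties, and our bounds hold however ties are broken. The columns may therefore be shuffled arbitrarily for each $n$.

Put $f^*(\mathbf x)=E(y\mid\mathbf x)$. A set $B$ of indices is *sufficient* if $f^*(\mathbf x)$ is almost surely a function of $\mathbf x_B$. Variable $l$ is *informative* if $f^*(\mathbf x)$ is not almost surely a function of the remaining coordinates $\mathbf x_{-l}$. The set of informative variables is $\mathcal A^*$.

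This agrees with the gradient criterion. Suppose that $p<\infty$, $\mathbf x$ has a density, and $f^*$ is a continuously differentiable function of $\mathbf x_A$ with $P(\partial_lf^*(\mathbf x)\ne0)>0$ for each $l\in A$. Then $\mathcal A^*=A$ by Fubini's theorem, since the derivative of a function of one variable vanishes almost everywhere on each level set. We read the setting of Yang et al. (2016) in this way. On a convex support, not depending on a variable is the same as having zero gradient along it.

All conditional expectations below use regular conditional distributions. For a function $g(\mathbf x,m)$ with values in $[0,1]$, write
$$
S_l(g)=E\Big[\sup_m E\{g(\mathbf x,m)\mid \mathbf x_{-l}\}\Big].
$$
Let $\phi_t(\mathbf x)=E(e^{ty}\mid\mathbf x)\in(0,\infty]$, and define
$$
\psi(\mathbf x,m)=\inf_{t\in\mathbb R}e^{-tm}\phi_t(\mathbf x),\quad m\in\mathbb R,\qquad I_l=-\log S_l(\psi). \tag{1}
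$$
Here $-\log\psi(\mathbf x,m)$ is the large deviation cost for the responses at $\mathbf x$ to average to $m$. The supremum in $S_l$ picks the cheapest false regression function that ignores variable $l$.

### 2.2 Partition-based formulation

Throughout, $r_n\to\infty$, $r_n=o(n)$ and $\log p_n=o(n)$. Fix a nondecreasing integer sequence $w_k\to\infty$ with $1\le w_k\le k$. The default is $w_k=\lceil\log(k+1)\rceil$. Set
$$
k=k_n=\max\Big\{3,\ \Big\lfloor\min\Big(\log n,\frac{n}{r_n+\log(p_n+1)}\Big)^{1/5}\Big\rfloor\Big\},\qquad \lambda_n=w_k^{-1/2}. \tag{2}
$$
Then $k\to\infty$ and $k^{-1/2}\le\lambda_n\to0$.

For a finite set $B$, let $\Pi_k(B)$ be the partition that cuts each coordinate in $B$ into $2^k$ equal intervals. Let $f_B$ be the conditional expectation of $y$ given this partition. Let $\tilde y_i$ be $y_i$ clipped to $[-k,k]$, and let $\hat f_B$ be the average of the $\tilde y_i$ in each cell, with value zero in empty cells. For $B\subset B'$, put
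$$
\Delta(B,B')=E|f_{B'}(\mathbf x)-f_B(\mathbf x)|,\qquad
\hat\Delta(B,B')=\frac1n\sum_{i=1}^n|\hat f_{B'}(\mathbf x_i)-\hat f_B(\mathbf x_i)|.
$$
Index sets used by a selector are subsets of $\{1,\ldots,p_n\}$. Call $B$ *stable* if
$$
\hat\Delta(B,B\cup C)\le\lambda_n\quad\text{for all } C \text{ with } |C|\le w_k. \tag{3}
$$
The first selector $\widehat{\mathcal A}$ is a stable set of smallest size.

The second selector is for $y\in[0,1]$. For $m\in(0,1)$ and $u\in[0,1]$, define
$$
W(y;m,u)=y\frac um+(1-y)\frac{1-u}{1-m}=1+\frac{u-m}{m(1-m)}(y-m).
$$
Let $G_k=\{1/k,\ldots,(k-1)/k\}$, and let $\mathcal H(B)$ consist of the $G_k$-valued functions that are constant on the cells of $\Pi_k(B)$. For $\alpha>0$, put $\widetilde{\mathcal A}_\alpha=\{l\le p_n:T_l>\alpha\}$, where
$$
T_l=\min_{\substack{|B|\le k,\ l\notin B\\ h\in\mathcal H(B)}}\ \max_{\substack{|C|\le 2k\\ u\in\mathcal H(C)}}\ \frac1n\sum_{i=1}^n\log W\big(y_i;h(\mathbf x_i),u(\mathbf x_i)\big). \tag{4}
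$$
This is a profile empirical likelihood statistic for a conditional mean, in the spirit of Tripathi and Kitamura (2003). It uses the dual form for bounded variables of Honda and Takemura (2010).

### 2.3 Computing algorithm

The search for $\widehat{\mathcal A}$ can be confined to small sets, by the energy increment argument behind the weak regularity lemma of Frieze and Kannan (1999). Start from $B=\emptyset$, and replace $B$ by $B\cup C$ whenever $C$ violates (3). Regressograms on nested partitions are nested orthogonal projections. Each replacement therefore increases $n^{-1}\sum_i\hat f_B(\mathbf x_i)^2$ by more than $\lambda_n^2$. This quantity is at most $k^2$, so the process reaches a stable set, and for every sample
$$
|\widehat{\mathcal A}|\le w_kk^2/\lambda_n^2\le k^4. \tag{5}
$$
Thus at most $(p_n+1)^{k^4+k}$ pairs of regressograms need to be compared. For fixed $p$, there are at most $4^p$ pairs, and the cost is nearly linear in $n$. For fixed $p$ and $k\ge p$, one may take $B$ and $C$ maximal in (4), and the optimization separates over the cells of $\Pi_k(B)$.

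## 3. Asymptotic theory

We use four assumptions. The first two give consistency, the third gives the upper bound with exponent $I_l$, and the fourth is used only for lower bounds.

**Assumption A1.** The set $\mathcal A^*$ is finite and sufficient.

**Assumption A2.** As $k\to\infty$,
$$
\sup_{|C|\le w_k}\Delta(\mathcal A^*,\mathcal A^*\cup C)+E(|y|-k)_+=O(1/w_k).
$$

**Assumption A3.** For each $t$ in a dense subset of $\mathbb R$, almost every point at which $\phi_t$ is finite has a neighborhood $U$, in the product topology, with $E\{e^{ty}1(\mathbf x\in U)\}<\infty$.

**Assumption A4.** (a) For every $j$, the law of $x^{(j)}$ given $\mathbf x_{-j}$ is almost surely atomless. (b) Let $J$ be the smallest closed interval that contains $y$ almost surely. Almost surely, the law of $y$ given $\mathbf x$ is not a point mass, and the smallest or largest point of its support is an atom only if it is an endpoint of $J$.

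Assumption A1 makes the target identifiable. Assumption A2 asks that two quantities which always tend to zero do so at a known rate, however slow. Some condition of this kind is to be expected, since for conditional independence no test is consistent at every law (Sutherland, 2026).

Assumption A3 does not require light tails. It holds when all exponential moments of $y$ are finite. It also holds when $y=f^*(\mathbf x)+\sigma(\mathbf x)\epsilon$, with $f^*$ bounded, $\sigma$ positive and continuous, and $\epsilon$ any centered variable independent of $\mathbf x$. Indeed, for all but countably many $t$, the point $t\sigma(\mathbf x)$ almost surely avoids the boundary of the interval on which $\epsilon$ has a finite moment generating function. Assumption A4(a) holds for every density in finite dimension. Assumption A4(b) holds for continuous noise, and for binary responses with $0<f^*<1$.

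**Lemma 1** *(i) Every law satisfying A1 satisfies A2 for some sequence $w_k$.*

*(ii) Suppose that A1 holds and $E|y|^{1+\delta}<\infty$ for some $\delta>0$. Then A2 holds with the default $w_k$ if $f^*$ is a Hölder function of $\mathbf x_{\mathcal A^*}$, whatever the design. It also holds, whatever $f^*$, if $p<\infty$ and $\mathbf x$ has a density that is Hölder on a convex support.*

*(iii) If $Ee^{t|y|}<\infty$ for some $t>0$, then $I_l>0$ if and only if $l\in\mathcal A^*$.*

The Hölder exponents and constants in Lemma 1 need not be known. In particular, the setting of Yang et al. (2016) satisfies A1 and A2, and their condition on the density is not needed. The next result controls the estimation error of the criterion.

**Theorem 2** *For every law and every $\varepsilon>0$, with probability at least*
$$
1-(p_n+1)^{2k}\,4^{4^{k^2}}\exp\{-n\varepsilon^2/(128k^2)\},
$$
*all $B\subset B'\subset\{1,\ldots,p_n\}$ with $|B'|\le2k$ satisfy*
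$$
|\hat\Delta(B,B')-\Delta(B,B')|\le\varepsilon+2E(|y|-k)_+ .
$$

The main result consists of the following upper bound and its converse.

**Theorem 3** *(i) Under A1 and A2, $P(\widehat{\mathcal A}\ne\mathcal A^*)\le e^{-r_n}$ for all sufficiently large $n$.*

*(ii) Under A3, for every $l$,*
$$
\limsup_{n\to\infty}\frac1n\log P(l\notin\widehat{\mathcal A})\le-I_l .
$$

For fixed $p$, a bound like (i) can be obtained from any consistent selector by majority vote over blocks (Nobel, 2006; Boeken et al., 2026). Theorem 3 obtains it together with the exponent in (ii), and in the full range $\log p_n=o(n)$.

That range is necessary when the columns are shuffled, by a standard argument (compare Comminges and Dalalyan, 2012). Take independent uniform covariates, $y=\pm1$ and $f^*=a(2x^{(j)}-1)$ with $0<a<1$. The likelihood ratio against $a=0$ is at most $(1+a)^n$. Hence the success probabilities of any selector, summed over the $p_n$ positions $j$, are at most $(1+a)^n$, and $a$ can be arbitrarily small.

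For the converse, let $\mathcal P_0$ consist of the laws satisfying A4(a) for which $y$ is bounded and $f^*$ is a polynomial in finitely many variables. Consistency on this class is a minimal requirement for a model-free method.

**Theorem 4** *Let $\check{\mathcal A}$ be any selector that is consistent at every law in $\mathcal P_0$. If $P$ satisfies A4, then for every $l$,*
$$
\liminf_{n\to\infty}\frac1n\log P(l\notin\check{\mathcal A})\ge-I_l,
\qquad
\lim_{n\to\infty}\frac1n\log P(l\in\check{\mathcal A})=0 .
$$
*The selector $\widehat{\mathcal A}$ is consistent on $\mathcal P_0$. Consequently, under A1, A3 and A4, if $\mathcal A^*\ne\emptyset$,*
$$
\lim_{n\to\infty}\frac1n\log P(\mathcal A^*\not\subset\widehat{\mathcal A})=-\min_{l\in\mathcal A^*}I_l .
$$

Both parts of Theorem 3 are therefore sharp. The exponent $I_l$ cannot be increased at any law satisfying A4. The condition $r_n=o(n)$ cannot be relaxed at any such law that has a non-informative variable.

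To describe the trade-off for $y\in[0,1]$, define for $\gamma>0$ and $m\in(0,1)$
$$
\psi_\gamma(\mathbf x,m)=\inf_{0\le u\le1}E\{W(y;m,u)^{-\gamma}\mid\mathbf x\},
\qquad
I_l(\alpha)=\sup_{\gamma>0}\{-\log S_l(\psi_\gamma)-\gamma\alpha\}. \tag{6}
$$

**Theorem 5** *Consider laws with $y\in[0,1]$, and let $\alpha>0$. None of A1–A4 is assumed.*

*(i) For every law and every finite sufficient set $B$,*
$$\limsup_{n\to\infty} \frac1n\log P(\widetilde{\mathcal A}_\alpha\not\subset B)\le-\alpha.$$

*(ii) For every law and every $l$,*
$$\limsup_{n\to\infty} \frac1n\log P(l\notin\widetilde{\mathcal A}_\alpha)\le-I_l(\alpha).$$

*(iii) Let $\check{\mathcal A}$ be any selector with property (i). If some $x^{(j)}$ with $j\ne l$ has an atomless law under $P$, then*
$$\liminf_{n\to\infty} \frac1n\log P(l\notin\check{\mathcal A})\ge-I_l(\alpha-).$$

The function $I_l(\cdot)$ is convex and nonincreasing. Its left limit $I_l(\alpha-)$ thus equals $I_l(\alpha)$, except possibly at one point where it drops from $+\infty$. The inequality $1+v\le e^v$ gives $\psi_\gamma\ge\psi$ and $I_l(\alpha)\le I_l$, so there is no exceptional point when $I_l<\infty$.

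Under A1, the total error of $\widetilde{\mathcal A}_\alpha$ is exponentially small once $\alpha$ is small enough. To see this, choose $u$ so that $W=1+(f^*-m)(y-m)/4$, and use $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$. This gives $\psi_1\le1-(f^*-m)^2/8$, and hence $I_l(\alpha)\ge E\operatorname{Var}(f^*\mid\mathbf x_{-l})/8-\alpha$.

## 4. Examples

### 4.1 Gaussian noise

Let $p<\infty$, let $\mathbf x$ have density $\rho$, and let the noise be $N(0,\sigma^2)$ and independent of $\mathbf x$. Then
$$
e^{-I_l}=E\sup_mE\big[\exp\{-(f^*(\mathbf x)-m)^2/(2\sigma^2)\}\mid\mathbf x_{-l}\big].
$$
Given a function $h$, let $Q$ have design density proportional to $\rho(\mathbf x)\psi(\mathbf x,h(\mathbf x))$ and response law $N(h(\mathbf x),\sigma^2)$. Its Kullback–Leibler divergence from $P$ is exactly $-\log E\psi(\mathbf x,h(\mathbf x))$, so it can replace the law constructed in Proposition 8 below.

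If $f^*$ is smooth, $\rho$ is Hölder on its support and $h$ is a polynomial, then $Q$ again has a Hölder density on the same support. The lower bounds of Theorem 4 therefore also apply to selectors that are consistent only in the setting of Yang et al. (2016), with known Gaussian noise.

Now let the covariates be Gaussian before the arctangent transformation, with $f^*$ a polynomial in them. Intervals of the partition that meet $[-k,k]$ have width $O(k^22^{-k})$ on the original scale, so A2 follows from (7) below and Gaussian tail bounds. For the interaction $f^*=(2x^{(1)}-1)(2x^{(2)}-1)$ in Example 2 of Yang et al. (2016), with independent standard normal covariates and noise,
$$
I_1=I_2=-\log E\{1+4(2Z-1)^2\}^{-1/2},\qquad Z\sim N(0,1).
$$
If $(\mathbf x,y)$ is jointly Gaussian and nondegenerate, with regression coefficients $\beta_l$, then
$$
I_l=\tfrac12\log\{1+\beta_l^2\operatorname{Var}(x^{(l)}\mid\mathbf x_{-l})/\sigma^2\}.
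$$
The optimal $h$ is $E(y\mid\mathbf x_{-l})$, and the corresponding $Q$ is jointly Gaussian. Thus even a selector that is consistent only on Gaussian laws cannot have a larger exponent than $\widehat{\mathcal A}$.

### 4.2 Heavy-tailed and binary responses

For additive Student $t$ noise with more than one degree of freedom, $\psi\equiv1$ and $I_l=0$. By Theorem 4, neither kind of error can then be exponentially rare, and Theorem 3(i) is sharp for both.

For $y\in\{0,1\}$, the minimizations in (1) and (6) give
$$
\psi=\Big(\frac{f^*}{m}\Big)^{m}\Big(\frac{1-f^*}{1-m}\Big)^{1-m},\qquad
\psi_\gamma=\Big[(f^*m^\gamma)^{\frac1{1+\gamma}}+\{(1-f^*)(1-m)^\gamma\}^{\frac1{1+\gamma}}\Big]^{1+\gamma}.
$$

## 5. Summary

Under consistency, the total error probability of model-free selection can decay at any prescribed subexponential rate and no faster, while the optimal exponent for omissions is $I_l$. For bounded responses, $I_l(\alpha)$ gives the cost of demanding exponent $\alpha$ for false inclusions.

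The results concern new selectors. We do not claim that the kernel group Lasso of Yang et al. (2016) attains these exponents. They are also asymptotic at a fixed law with a fixed informative set, and the tuning in (2) grows too slowly to serve as practical advice. When $p_n$ diverges, the search is not polynomial in $p_n$. Attaining the same exponents with a practical algorithm remains open.

## Appendix A. Technical proofs

**Proof of Lemma 1:** Write $A=\mathcal A^*$ and $a_k=E|f^*-f_A|$. Under A1, martingale convergence gives $a_k\to0$. Since $f_{A\cup C}-f_A$ is a conditional expectation of $f^*-f_A$,
$$
\Delta(A,A\cup C)\le a_k\le 2E|f^*-h| \tag{7}
$$
for every finite $C$ and every $h$ constant on the cells of $\Pi_k(A)$. Put $e_k=\sup_{j\ge k}\{a_j+E(|y|-j)_+\}$. Then $w_k=\max\{1,\min(k,\lfloor1/e_k\rfloor)\}$ proves (i).

For (ii), the moment condition gives $E(|y|-k)_+=O(k^{-\delta})$. If $f^*$ is Hölder, then $a_k$ decays geometrically, which proves the first case.

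In the second case, let $\bar\rho$ be the cellwise average of the density $\rho$ on $\Pi_k(\{1,\ldots,p\})$. The cells meeting the boundary of a convex set have total volume $O(2^{-k})$, so $\|\rho-\bar\rho\|_1$ decays geometrically. Let $g$ be $f^*$ clipped to $[-k,k]$, regarded as a function of $\mathbf x_A$ on the whole cube. Let $h$ be its Lebesgue average on the cells of $\Pi_k(A)$. Then $\int_c(g-h)\bar\rho=0$ for every cell $c$ of $\Pi_k(A\cup C)$. Hence
$$
E|f_{A\cup C}-h|=\sum_c\Big|\int_c(f^*-h)\rho\Big|\le E(|y|-k)_++2k\|\rho-\bar\rho\|_1 .
$$
Applying this to $C$ and to $\emptyset$ proves A2.

For (iii), Jensen's inequality gives $\psi(\mathbf x,f^*(\mathbf x))=1$, so $I_l=0$ when $l\notin\mathcal A^*$. Conversely, suppose $I_l=0$. The function $m\mapsto E\{\psi(\mathbf x,m)\mid\mathbf x_{-l}\}$ is upper semicontinuous and vanishes at infinity, so almost surely it attains the value one. The derivative of $e^{-tm}\phi_t(\mathbf x)$ at $t=0$ is $f^*(\mathbf x)-m$, so $\psi(\mathbf x,m)=1$ forces $f^*(\mathbf x)=m$. The conditional law of $f^*$ given $\mathbf x_{-l}$ is therefore a point mass, and $l\notin\mathcal A^*$. ∎

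**Proof of Theorem 2:** Let $P_n$ be the empirical measure. Define $\tilde f_B$ and $\tilde\Delta$ like $f_B$ and $\Delta$, with $\tilde y$ in place of $y$ and value zero on null cells. Then $|\tilde\Delta-\Delta|\le2E(|y|-k)_+$. Put
$$
V(B')=\sum_{c\in\Pi_k(B')}\big\{|(P_n-P)(\tilde y1_c)|+k|(P_n-P)1_c|\big\}.
$$
For every $B\subset B'$, including $B=B'$,
$$
P_n|\hat f_B-\tilde f_B|=\sum_{c\in\Pi_k(B)}|P_n(\tilde y1_c)-\tilde f_B(c)P_n1_c|\le V(B)\le V(B').
$$
Also $\big|(P_n-P)|\tilde f_{B'}-\tilde f_B|\big|\le2V(B')$. Thus $|\hat\Delta(B,B')-\tilde\Delta(B,B')|\le4V(B')$.

If $|B'|\le 2k$, there are at most $4^{k^2}$ cells. By choosing two signs per cell, we can write $V(B')$ as a maximum of at most $4^{4^{k^2}}$ terms $(P_n-P)g$ with $|g|\le2k$. By Hoeffding's inequality, each term exceeds $\varepsilon/4$ with probability at most $\exp\{-n\varepsilon^2/(128k^2)\}$. A union bound over these terms and over the at most $(p_n+1)^{2k}$ sets $B'$ completes the proof. ∎

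The upper bounds on the exponents use the following count. Consider the functions that are constant on the cells of $\Pi_k(B)$, for some $B\subset\{1,\ldots,p_n\}$ with $|B|\le k^4$, and take values in a given set of at most $2k^2+1$ points. By (2), for large $n$ the logarithm of their number is at most
$$
k^4\log(p_n+1)+2^{k^5}\log(2k^2+1)\le n/k+n^{\log2}\log(2k^2+1)=o(n). \tag{8}
$$

Write $C_j=\{1,\ldots,\min(j,p)\}$. The next proposition is the key step. It provides one tilting rule, of fixed finite resolution, that works against every function of $\mathbf x_{-l}$, however rough.

**Proposition 6** *Suppose A3 holds. For every $l$ and $\eta>0$, there are $j$, $M<\infty$ and a function $\tau(\mathbf x,m)\in[-M,M]$, depending on $\mathbf x$ only through its cell in $\Pi_j(C_j)$, such that every measurable real function $h=h(\mathbf x_{-l})$ satisfies*
$$
E\exp\{\tau(\mathbf x,h)(y-h)\}\le e^{-I_l}+\eta .
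$$

**Proof of Proposition 6:** We first reduce to finitely many values of $t$. Take increasing finite sets $\mathcal T_N\ni0$ whose union is dense and whose elements have the property in A3. Put
$$
\psi^{(N)}(\mathbf x,m)=\min_{t\in\mathcal T_N}e^{-tm}\phi_t(\mathbf x)\in[0,1].
$$
This function extends continuously to $m\in[-\infty,\infty]$, and it decreases in $N$ to a limit $\psi^{(\infty)}$. For real $m$ the limit is $\psi$, because a moment generating function is continuous on the interval where it is finite.

If $\phi_t(\mathbf x)<\infty$ for some $t>0$, then $\psi^{(\infty)}(\mathbf x,+\infty)=0$. Otherwise Jensen's inequality gives $\psi(\mathbf x,m)=1$ for all $m\ge f^*(\mathbf x)$. In both cases $\psi^{(\infty)}(\mathbf x,+\infty)\le\liminf_{m\to\infty}\psi(\mathbf x,m)$, and the same holds at $-\infty$. By Fatou's lemma, the points $\pm\infty$ do not increase the supremum of $E\{\psi^{(\infty)}(\mathbf x,m)\mid\mathbf x_{-l}\}$.

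For a decreasing sequence of continuous functions on a compact space, the maxima converge to the maximum of the limit. Applying this to $E\{\psi^{(N)}(\mathbf x,\cdot)\mid\mathbf x_{-l}\}$ shows that the supremum in $S_l(\psi)$ is measurable and that $S_l(\psi^{(N)})\downarrow e^{-I_l}$. Fix $N$ with $S_l(\psi^{(N)})\le e^{-I_l}+\eta/2$.

We next discretize $\mathbf x$. Let $\phi_{t,j}$ be the conditional mean of $e^{ty}$ given $\Pi_j(C_j)$, and put $q_{t,j}=\phi_t/\phi_{t,j}$, with $\infty/\infty=1$. The mean of $q_{t,j}$ on each cell is at most one.

Moreover, $q_{t,j}\to1$ almost surely for $t\in\mathcal T_N$. Where $\phi_t=\infty$, almost surely every $\phi_{t,j}$ is infinite. Where $\phi_t<\infty$, A3 places almost every point in a cell with finite mean, and martingale convergence applies within that cell. It follows that
$$
E|q_{t,j}-1|\le2E(1-q_{t,j})_+\to0 .
$$
Fix $j$ so that $\xi=\max_{t\in\mathcal T_N}|q_{t,j}-1|$ has mean at most $\eta/4$.

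Let $\tau(\mathbf x,m)$ be the smallest minimizer of $e^{-tm}\phi_{t,j}(\mathbf x)$ over $\mathcal T_N$, and let $v\le1$ be the minimum value. Then $e^{-\tau m}\phi_\tau=vq_{\tau,j}\le v+\xi$. Also $e^{-tm}\phi_t\ge vq_{t,j}\ge v-\xi$ for every $t\in\mathcal T_N$. Hence, simultaneously for all real $m$,
$$
e^{-\tau m}\phi_\tau(\mathbf x)\le\psi^{(N)}(\mathbf x,m)+2\xi(\mathbf x).
$$
Substitute $m=h(\mathbf x_{-l})$ and use $E\psi^{(N)}(\mathbf x,h)\le S_l(\psi^{(N)})$. ∎

**Proof of Theorem 3:** For (i), apply Theorem 2 with $\varepsilon=\lambda_n/2$. By (2), for large $n$ the logarithm of the failure probability is at most
$$
2n/k^4+4^{k^2}\log4-n/(512k^3)\le-n/k^5\le-r_n .
$$
Work on the complementary event, with $n$ so large that $A=\mathcal A^*$ is observed and $|A|\le w_k$. By A2, every $C$ with $|C|\le w_k$ satisfies
$$
\hat\Delta(A,A\cup C)\le\lambda_n/2+O(\lambda_n^2)\le\lambda_n ,
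$$
so $A$ is stable. If $A=\emptyset$, this proves (i).

Otherwise put $d=\min_{l\in A}\inf_hE|f^*-h(\mathbf x_{-l})|$. This is positive because the integrable functions of $\mathbf x_{-l}$ form a closed subspace of $L_1(P)$. Any $B\ne A$ with $|B|\le|A|$ omits an element of $A$. By (7),
$$
\Delta(B,B\cup A)\ge E|f^*-f_B|-E|f^*-f_{B\cup A}|\ge d-2a_k .
$$
Thus $\hat\Delta(B,B\cup A)\ge d-o(1)>\lambda_n$, uniformly in such $B$. None of them is stable, so $\widehat{\mathcal A}=A$.

For (ii), take $j,M,\tau$ from Proposition 6, and let $n$ be so large that $C_j$ is observed and $j\le w_k$. Suppose that $l\notin B=\widehat{\mathcal A}$. Round $\hat f_B$ to a function $h$ with values in $k^{-1}\mathbb Z\cap[-k,k]$, so that $|h-\hat f_B|\le1/k\le\lambda_n$. The function $\tau_h(\mathbf x)=\tau(\mathbf x,h(\mathbf x))$ is constant on the cells of $\Pi_k(B\cup C_j)$. Stability of $B$ gives
$$
P_n\{\tau_h(\tilde y-h)\}=P_n\{\tau_h(\hat f_{B\cup C_j}-h)\}\ge-2M\lambda_n. \tag{9}
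$$
By (5) and (8), $h$ belongs to a deterministic family of $e^{o(n)}$ functions of $\mathbf x_{-l}$.

Fix one member $h$ of this family. Since $|h|\le k$, the value $\tilde y$ lies between $h$ and $y$, and so
$$
e^{\tau_h(\tilde y-h)}\le e^{\tau_h(y-h)}+1(|y|>k).
$$
Markov's inequality for the event (9), followed by a union bound, yields
$$
P(l\notin\widehat{\mathcal A})\le e^{o(n)+2M\lambda_nn}\{e^{-I_l}+\eta+P(|y|>k)\}^n .
$$
Take logarithms, divide by $n$, and let $n\to\infty$ and then $\eta\downarrow0$. ∎

The lower bounds rest on the usual change of measure. We write $D(Q\|P)$ for Kullback–Leibler divergence.

**Lemma 7** *If $D(Q\|P)<\infty$ and $Q^n(E_n)$ is bounded away from zero along a sequence of sample sizes, then $\liminf n^{-1}\log P^n(E_n)\ge-D(Q\|P)$ along that sequence.*

**Proof of Lemma 7:** Let $\eta>0$. Under $Q^n$, the law of large numbers bounds the log likelihood ratio by $n\{D(Q\|P)+\eta\}$ with probability tending to one. Hence $P^n(E_n)\ge e^{-n\{D(Q\|P)+\eta\}}\{Q^n(E_n)-o(1)\}$. ∎

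The next construction is a conditional version of the exponential tilting in Csiszár (1975).

**Proposition 8** *Suppose A4 holds. Let $h$ be a polynomial that maps the cube into the interior of $J$, and suppose $Z=E\psi(\mathbf x,h(\mathbf x))>0$. For every $\eta>0$, some $Q\in\mathcal P_0$ has regression function $h$ and $D(Q\|P)\le-\log Z+\eta$.*

**Proof of Proposition 8:** For a positive integer $L$, let $U_L$ be the set of $\mathbf x$ at which both $\{y<h,|y|\le L\}$ and $\{y>h,|y|\le L\}$ have positive conditional probability. On $U_L$, the function
$$
g_L(\mathbf x,t)=E\{e^{t(y-h)}1(|y|\le L)\mid\mathbf x\}
$$
is smooth and strictly convex in $t$, and it diverges as $|t|\to\infty$. Let $t_L(\mathbf x)$ be its unique minimizer, and put $Z_L=E\{1_{U_L}g_L(\mathbf x,t_L(\mathbf x))\}\le1$.

For $\mathbf x\in U_{L_0}$ and $L\ge L_0$, we have $g_{L_0}(\mathbf x,t_L)\le g_L(\mathbf x,t_L)\le1$. Thus $t_L(\mathbf x)$ stays bounded. Fatou's lemma along convergent subsequences gives $\liminf_Lg_L(\mathbf x,t_L)\ge\psi(\mathbf x,h)$. Outside $\bigcup_LU_L$, the conditional law of $y$ lies on one side of $h$, so $\psi(\mathbf x,h)=P(y=h\mid\mathbf x)=0$ by A4(b). Therefore $\liminf_L Z_L\ge Z$.

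For large $L$, define
$$
\frac{dQ}{dP}=Z_L^{-1}1(\mathbf x\in U_L,\ |y|\le L)\,e^{V},\qquad V=t_L(\mathbf x)(y-h(\mathbf x)).
$$
The first-order condition for $t_L$ says that $E_Q(y\mid\mathbf x)=h(\mathbf x)$, so $E_Q(V\mid\mathbf x)=0$. Since $ve^v\ge-1/e$, the negative part of $V$ is $Q$-integrable. Hence $E_QV=0$ and $D(Q\|P)=-\log Z_L$. Absolute continuity preserves A4(a), so $Q\in\mathcal P_0$. ∎

**Proof of Theorem 4:** Under A4(a), a nonzero polynomial is almost surely nonzero. This follows by induction on the number of variables: its leading coefficient in one variable is almost surely nonzero, and given the other variables it then has finitely many roots. For the same reason, a polynomial in which $x^{(l)}$ occurs has an atomless law given $\mathbf x_{-l}$.

The informative variables of a law in $\mathcal P_0$ are thus exactly those occurring in its regression polynomial. Such a law satisfies A1, and by (7) it satisfies A2 for every admissible sequence $w_k$. So $\widehat{\mathcal A}$ is consistent on $\mathcal P_0$.

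Next we show that $\psi(\mathbf x,\cdot)$ is almost surely continuous on $J$. The function $-\log\psi(\mathbf x,\cdot)$ is convex and lower semicontinuous. It is finite in the interior of the closed convex hull of the conditional support, and infinite outside that hull. Therefore $\psi(\mathbf x,\cdot)$ is continuous on the hull and zero outside it. At a finite endpoint of the hull it equals the conditional mass of that point, which by A4(b) is zero if the point is interior to $J$. This proves the continuity.

It follows that the supremum in $S_l(\psi)$ may be restricted to rationals in the interior of $J$. Maximizing over increasing finite sets of these rationals gives simple functions $h(\mathbf x_{-l})$ with $E\psi(\mathbf x,h)\to e^{-I_l}$.

Any measurable function with values in the interior of $J$ is a limit in probability of polynomials with values in that interior, using no additional variables. To obtain them, clip the function to a compact subinterval, approximate by continuous functions, and apply the Stone–Weierstrass theorem. By bounded convergence, the functions $h$ above may therefore be replaced by polynomials not involving $x^{(l)}$.

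If $I_l<\infty$, Proposition 8 now gives, for every $\eta>0$, a law $Q\in\mathcal P_0$ with $D(Q\|P)\le I_l+\eta$ under which $l$ is not informative. Since $Q^n(l\notin\check{\mathcal A})\to1$, Lemma 7 proves the first bound. That bound is trivial if $I_l=\infty$.

For the second bound, A4(b) places $f^*$ in the interior of $J$ almost surely. Approximate $f^*$ in probability by polynomials $h$ as above, adding a vanishing multiple of $x^{(l)}$ if that variable does not occur. Then $E\psi(\mathbf x,h)\to E\psi(\mathbf x,f^*)=1$. Proposition 8 gives laws $Q\in\mathcal P_0$ with arbitrarily small $D(Q\|P)$ and $Q^n(l\in\check{\mathcal A})\to1$, and Lemma 7 applies again.

The last assertion follows from the first bound, Theorem 3(ii), and the finiteness of $\mathcal A^*$. ∎

**Proof of Theorem 5:** Put $c_k=1-2/k$. For $v\in[0,1]$, the interval $[c_kv,c_kv+2/k]$ contains a point $v'\in G_k$. This point satisfies
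$$
v'\ge c_kv,\qquad 1-v'\ge c_k(1-v),\qquad W(y;m,v')\ge c_kW(y;m,v). \tag{10}
$$

*Part (i).* Use (10) to round $f_B$ to $h\in\mathcal H(B)$. For any function $u(\mathbf x)\in[0,1]$,
$$
E\{W(y;h,u)\mid\mathbf x\}\le\frac{q_k}{c_k},\qquad q_k=\max\Big\{\frac{f^*}{f_B},\frac{1-f^*}{1-f_B}\Big\},
$$
with $0/0=0$. We have $Eq_k\le2$. Since $B$ is sufficient, $f_B\to f^*$ almost surely as $k\to\infty$, and so $q_k\to1$. For $0<\theta<1$, the variables $q_k^\theta$ are uniformly integrable. Conditional Jensen's inequality then gives $EW(y;h,u)^\theta\le1+o(1)$, uniformly in $u$.

For large $n$, the pair $(B,h)$ is admissible in (4) for every $l\notin B$. If any such $l$ is selected, then $P_n\log W(y;h,u)>\alpha$ for one of the functions $u$ in (4). By (8) and Markov's inequality, this has probability at most $e^{-\theta\alpha n+o(n)}$. Let $\theta\uparrow1$.

*Part (ii).* Fix $\gamma,\eta>0$ and an integer $N\ge3$. For $u\in G_N$, put
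$$
F_u(\mathbf x,m)=E\{W(y;m,u)^{-\gamma}\mid\mathbf x\}.
$$
Since $W\ge1/N$, dominated convergence shows that $F_u(\mathbf x,\cdot)$ extends continuously to $[0,1]$. It is thus a bounded random element of the separable space $C[0,1]$.

Its conditional means $F_{u,j}$ given $\Pi_j(C_j)$ converge to it in expected supremum norm. For simple random elements this is scalar martingale convergence, and the general case follows by approximation. Choose $j$ with $E\max_{u\in G_N}\|F_u-F_{u,j}\|_\infty\le\eta$, and let $u_0(\mathbf x,m)$ minimize $F_{u,j}(\mathbf x,m)$ over $G_N$. By (10), $\min_{u\in G_N}F_u\le c_N^{-\gamma}\psi_\gamma$.

For each pair $(B,h)$ in (4), use (10) to round $u_0(\mathbf x,h(\mathbf x))$ to $u_h\in\mathcal H(B\cup C_j)$. For large $n$ this function is admissible in (4), and
$$
EW(y;h,u_h)^{-\gamma}\le c_k^{-\gamma}\{c_N^{-\gamma}S_l(\psi_\gamma)+2\eta\}.
$$
If $T_l\le\alpha$, some $h$ has $P_n\log W(y;h,u_h)\le\alpha$. By (8) and Markov's inequality,
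$$
\limsup_n\frac1n\log P(T_l\le\alpha)\le\gamma\alpha+\log\{c_N^{-\gamma}S_l(\psi_\gamma)+2\eta\}.
$$
Let $\eta\downarrow0$ and $N\to\infty$, and optimize over $\gamma$.

*Part (iii).* Let $\mathcal C\subset[0,\infty)^2$ be the set of finite pairs $(D(R\|Q),D(R\|P))$, where $R$ and $Q$ have the same $\mathbf x$-marginal and $Q$ has a finite sufficient set not containing $l$. If $D(R\|Q)<\alpha$, property (i) and Lemma 7 force $R^n(l\in\check{\mathcal A})\to0$. A second application of Lemma 7 gives
$$
\liminf_n\frac1n\log P(l\notin\check{\mathcal A})\ge-b\quad\text{whenever }(a,b)\in\mathcal C\text{ and }a<\alpha. \tag{11}
$$

We first show that $\mathcal C$ is convex. Take two admissible pairs $(R_i,Q_i)$, $i=1,2$, and $\theta\in[0,1]$. Consider the six finite signed measures
$$
\Omega\mapsto E_{R_i}\{g\,1(x^{(j)}\in\Omega)\},\qquad g\in\Big\{1,\ \log\frac{dR_i}{dQ_i},\ \log\frac{dR_i}{dP}\Big\},
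$$
where $x^{(j)}$ is the coordinate in the statement. They are atomless because $R_i\ll P$. Lyapunov's theorem states that a finite family of atomless finite signed measures has a convex range (Rudin, 1991, Theorem 5.5). So one set $\Omega$ carries the fraction $\theta$ of each of the six totals.

Let $(R,Q)$ equal $(R_1,Q_1)$ on $\{x^{(j)}\in\Omega\}$ and $(R_2,Q_2)$ elsewhere. These are probability laws with the same $\mathbf x$-marginal. The union of $\{j\}$ and the two sufficient sets is sufficient for $Q$ and omits $l$. Both divergences are the required convex combinations, so $\mathcal C$ is convex.

We next show that, for every $\gamma>0$,
$$
\inf_{(a,b)\in\mathcal C}(b+\gamma a)\le-\log S_l(\psi_\gamma). \tag{12}
$$
Changing $m$ to $m'$ multiplies $W$ by a factor between $m/m'$ and $(1-m)/(1-m')$. Hence $\psi_\gamma(\mathbf x,\cdot)$ is continuous on $(0,1)$. By maximizing over finitely many rationals and approximating the level sets by cylinder sets, we can make $Z=E\psi_\gamma(\mathbf x,h)$ arbitrarily close to $S_l(\psi_\gamma)$. Here $h$ takes finitely many values in $(0,1)$ and depends on finitely many coordinates other than $l$.

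The function $u\mapsto E\{W(y;h,u)^{-\gamma}\mid\mathbf x\}$ is convex and lower semicontinuous on $[0,1]$, and it equals one at $u=h$. Let $u(\mathbf x)$ be its smallest minimizer, which is measurable. Write $W=W(y;h,u(\mathbf x))$ and $W_v=W(y;h,v)$. Then $W$ is bounded above and is almost surely positive. Define $dR/dP=W^{-\gamma}/Z$.

For $v\in\{0,1\}$ and $0<s\le1/2$, minimality shows that
$$
s^{-1}\big[W^{-\gamma}-\{(1-s)W+sW_v\}^{-\gamma}\big]
$$
has nonpositive conditional mean under $P$. It is bounded below by a constant multiple of $-W^{-\gamma}$. Letting $s\downarrow0$ and applying Fatou's lemma gives $E_R(W_v/W\mid\mathbf x)\le1$. Equivalently,
$$
d_1(\mathbf x)=h-E_R(y/W\mid\mathbf x)\ge0,\qquad d_0(\mathbf x)=1-h-E_R\{(1-y)/W\mid\mathbf x\}\ge0 .
$$
Give $Q$ the $\mathbf x$-marginal of $R$ and the conditional law
$$
Q(dy\mid\mathbf x)=W^{-1}R(dy\mid\mathbf x)+d_1(\mathbf x)\delta_1(dy)+d_0(\mathbf x)\delta_0(dy).
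$$
This has total mass one and mean $h$, and $dR/dQ\le W$. Since $W$ is bounded and $E_RW^{-1}\le1$, the variable $\log W$ is $R$-integrable. Therefore
$$
D(R\|Q)\le E_R\log W,\qquad D(R\|P)=-\gamma E_R\log W-\log Z,
$$
which proves (12).

Finally, take $\alpha'\in(0,\alpha)$ with $I_l(\alpha')<\infty$. If there is none, the claim is trivial. Let $b^*>I_l(\alpha')$, and suppose that $\mathcal C$ misses the open quadrant $\{a<\alpha,\ b<b^*\}$. By separation, there are $s,t\ge0$, not both zero, such that $sa+tb\ge s\alpha+tb^*$ on $\mathcal C$. Then (12) gives a contradiction in each case:

- If $s,t>0$, taking $\gamma=s/t$ gives $I_l(\alpha')\ge b^*$.
- If $s=0$, letting $\gamma\downarrow0$ gives $I_l(\alpha')\ge b^*$.
- If $t=0$, then $-\log S_l(\psi_\gamma)\ge\gamma\alpha$ for every $\gamma$, so $I_l(\alpha')=\infty$.

Thus $\mathcal C$ meets the quadrant. Apply (11), and let $b^*\downarrow I_l(\alpha')$ and $\alpha'\uparrow\alpha$. ∎
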